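\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Ball}{\mathbb B}
\newcommand{\eps}{\varepsilon}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\acc}{\operatorname{acc}}
\newcommand{\dmin}{d_{\min}}
\newcommand{\dmax}{d_{\max}}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title[Stability of accuracy at arbitrary width]{Stability of accuracy for DNNs of arbitrary width via a local doubling condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lowering the cross-entropy loss of a deep neural network (DNN) can lower its accuracy. Berlyand, Jabin and Safsten, and then Shmalo, bounded this effect using doubling conditions on slabs. Shmalo's uniform condition must hold on the linear regions of the particular DNN, and it fails once a region isolates a training point.

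We prove a stability theorem in which the doubling condition involves the training set alone. It applies to DNNs of any width, with absolute value, ReLU, Leaky ReLU or smooth activations. The bound depends on the DNN through its depth, its spectral norms and its slope at the training points of low confidence. It decays in the margin at Shmalo's rate, up to a logarithmic factor. The new condition holds for random samples from densities bounded above and below on a cube, and it has a sufficient test that runs in polynomial time.

We also prove that the condition is necessary for such a bound, up to an arbitrarily small change of exponent. Finally, we show that doubling on untruncated slabs, which had been proposed as a substitute, does not imply stability.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A classifier is trained by decreasing a loss, but it is judged by its accuracy, and the two need not improve together. This paper determines which training sets force a confident DNN to have small loss, and hence to remain accurate for the rest of training. We first fix the setting, which is that of \cite{BJS,Sh}.

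The training set is a finite set $T\subset\R^n$ with positive weights $\mu(s)$ summing to $1$. Each $s\in T$ has a class $i(s)\in\{1,\dots,K\}$, where $K\ge2$. A DNN with $L$ hidden layers is a map
\begin{equation}\label{dnn}
X=M_{L+1}\circ\lambda\circ M_L\circ\cdots\circ\lambda\circ M_1:\R^n\to\R^K
\end{equation}
with the following ingredients.
\begin{itemize}
\item $M_h(x)=W_hx+b_h$ is an affine map. The widths of the layers are arbitrary, and $\|W_h\|$ denotes the largest singular value of $W_h$.
\item $\lambda:\R\to\R$ is a Lipschitz function applied to each coordinate. Its right derivative satisfies
\begin{equation}\label{act}
|\lambda'|\le1,\qquad \lambda'(y)-\lambda'(x)=\mathfrak m((x,y])\quad(x<y),\qquad |\mathfrak m|(\R)\le2,
\end{equation}
for a signed measure $\mathfrak m$. The absolute value, ReLU, Leaky ReLU, $\tanh$ and softplus are examples.
\end{itemize}
DNNs that end with an activation, as in \cite{Sh}, are obtained by taking $M_{L+1}$ to be the identity. The gradient $\nabla$ is taken with respect to the input and is computed by the chain rule with $\lambda'$, so it is defined at every point.

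With $X$ the DNN at training time $t$, the \emph{classification confidence}, the \emph{accuracy} and the \emph{loss} are
\begin{gather*}
\delta X(s)=X_{i(s)}(s)-\max_{a\ne i(s)}X_a(s),\qquad \acc(t)=\mu\{\delta X>0\},\\
\loss(t)=\sum_{s\in T}\mu(s)\log\sum_{a=1}^Ke^{X_a(s)-X_{i(s)}(s)}.
\end{gather*}
The \emph{good} and \emph{bad} sets are $G_\eta(t)=\{\delta X>\eta\}$ and $B_{-\xi}(t)=\{\delta X<-\xi\}$. We have
\begin{equation}\label{pointloss}
\log(1+e^{-\delta X(s)})\le\log\sum_ae^{X_a(s)-X_{i(s)}(s)}\le\log(1+(K-1)e^{-\delta X(s)}),
\end{equation}
and therefore
\begin{equation}\label{accloss}
1-\acc(t)\le\loss(t)/\log2.
\end{equation}
Following \cite{BJS}, stability of accuracy is obtained in the steps
\[
\text{high confidence at }t_0\ \to\ \text{small}\loss(t_0)\ \to\ \text{small}\loss(t)\ \to\ \text{high}\acc(t).
\]
Only the first step is difficult. If $\mu(G_\eta)>1-\delta_0$ and $B_{-\xi}=\emptyset$, then \eqref{pointloss} alone gives a loss of order $e^{-\eta}+\delta_0$, for fixed $\xi$ and $K$. The main theorem of Shmalo \cite[Theorem 3.6]{Sh} replaces $\delta_0$ by a multiple of $\delta_0\eta^{-\gamma}$. Its hypothesis is that widening a slab by a factor $\kappa$ multiplies its mass by at least $\kappa^\gamma$. The slabs, however, are truncated to the linear regions of the DNN at time $t_0$. The hypothesis thus depends on the trained DNN, and for wide DNNs it typically fails. It is suggested in \cite[Section 4.3]{Sh} that the truncations may be unimportant.

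We settle the role of the truncations with three results.
\begin{enumerate}
\item \emph{The truncations can be chosen independently of the DNN} (Theorem \ref{main}). It is enough to truncate slabs to fixed patches whose diameter is comparable to the width of the slab. This one condition gives the rate $\delta_0\eta^{-\gamma}(\log\eta)^{2L}$ for all activations \eqref{act}, with constants independent of the widths.
\item \emph{This local condition is necessary} (Theorem \ref{converse}). If a rate $\delta_0\eta^{-\theta}$ holds on $T$, even just for one hidden layer, then $T$ satisfies the condition with every exponent $\gamma<\theta$.
\item \emph{The truncations cannot be dropped} (Theorem \ref{sudc}). Under doubling for untruncated slabs, accuracy can fall by almost $\delta_0$ while the loss strictly decreases, however large $\eta$ is.
\end{enumerate}

The earlier proofs carry the doubling condition through the layers, and this creates a truncation for each neuron. We leave the condition on $T$. What we carry through the layers is a quadratic quantity measuring how far the neurons are from being affine on the patches. Local doubling controls its growth under an activation, and the spectral norm controls its growth under a linear map. The number of neurons never enters.

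\section{Motivation and some examples}

For a unit vector $u$ and $b\in\R$, the \emph{slab} of half-width $r$ is
\[
S_r=\{x\in\R^n:|u\cdot x-b|\le r\},
\]
and $S_{\kappa r}$ is the slab with the same $u$ and $b$. The uniform doubling condition of \cite{Sh}, as it is applied to a DNN, requires
\begin{equation}\label{udc}
\mu(S_{\kappa r}\cap\Pi)\ge\min\{\delta,(1+\sigma)\mu(S_r\cap\Pi)\}
\end{equation}
for each linear region $\Pi$ of the DNN and each slab of width $2r=\ell\kappa^i<\beta$.

\begin{ex}[Wide DNNs]\label{wide}
Suppose a region $\Pi$ contains exactly one training point, of weight less than $\delta$. A slab through this point gains no mass in $\Pi$ when it is widened, so \eqref{udc} fails. Now fix $T$ and give the first layer independent, identically distributed Gaussian weights and biases. Each neuron separates a given pair of points with positive probability. With probability tending to $1$ as the width grows, every training point is therefore alone in its region.
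\end{ex}

The second example explains our hypothesis on the slope. In \cite{Sh}, $\dmin$ is defined as the square of the smallest nonzero singular value of the product of the weight matrices. The proof there uses it as a lower bound for the slope of $\delta X$. The two notions differ, and it is the second that is needed.

\begin{ex}[Singular values do not bound the slope from below]\label{slope}
Put mass $9/10$ on a finite subset of $[-3,-1]$ and mass $1/10$ on a finite subset of $[1,3]$, all in class $1$. For large $\omega$ let
\[
X_1(x)=\big|\omega|x|+4\omega\big|,\qquad X_2(x)=\big|\omega|x+4|\big|.
\]
The product of the weight matrices has the single nonzero singular value $\sqrt2\,\omega$. By Lemma \ref{finite}, the subsets can be chosen so that \eqref{udc} holds with $\kappa=8$, $\sigma=1/4$, $\delta=1$, $\beta=1/2$ and $\ell=1/(2\omega^2)$. We have $\delta X\ge2\omega$ on the first subset and $\delta X=0$ on the second. The hypotheses of \cite[Theorem 3.6]{Sh}, read literally, hold with $\eta=\omega/4$, $\xi'=1$ and $\delta_0=1/5$, and its bound tends to $0$ as $\omega\to\infty$. Yet the loss exceeds $(\log2)/10$, and this persists under small changes of the parameters.
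\end{ex}

From now on $\dmin$ denotes a lower bound for the slope, and we compare our result with the theorem of \cite{Sh} read in this way.

\section{Main result and verification of the condition}

\begin{defn}[Local doubling condition]\label{ldc}
Let $A\ge\kappa>1$ and $\sigma,\delta,\ell,\beta>0$. The \emph{local doubling condition} holds on $T$ if the following is true at each scale $\rho=\ell\kappa^i\le\beta$, $i=0,1,\dots$. There is a finite family of \emph{patches} $Q\subset T$ of diameter at most $A\rho$, each carrying two nonnegative measures $\nu_Q,\nu'_Q$, such that
\[
\sum_Q\nu_Q=\mu,\qquad\sum_Q\nu'_Q\le\mu,
\]
and for every patch $Q$ and every slab $S_r$ with $\rho\le r\le2\rho$,
\begin{equation}\label{ldceq}
\nu'_Q(S_{\kappa r})\ge\min\{\delta,(1+\sigma)\nu_Q(S_r)\}.
\end{equation}
The \emph{exponent} of the condition is $\gamma=\log(1+\sigma)/\log\kappa$.
\end{defn}

In the simplest case the patches are the cells of a grid, and both measures are the restriction of $\mu$. Then \eqref{ldceq} is \eqref{udc} with a cube in place of the linear region. Having two measures allows the truncation to grow together with the slab. Neither the classes nor the DNN appear in the definition.

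Let $\Gamma(x)$ be the largest coordinate of $X(x)$ minus the second largest. Our main result is the following.

\begin{thm}\label{main}
Let $T$ satisfy the local doubling condition with exponent $\gamma$. Consider any DNN \eqref{dnn}, of any widths. Let $\xi\ge0$, $0<\delta_0\le\delta$, $\dmin,\dmax>0$ and
\[
\eta\ge\tau:=\max\{1,\ \xi+\log K,\ \dmin\ell\}.
\]
Assume that at time $t_0$:
\begin{enumerate}
\item[(a)] $\mu(G_\eta(t_0))>1-\delta_0$ and $B_{-\xi}(t_0)=\emptyset$;
\item[(b)] $\prod_{h=1}^{L+1}\|W_h\|\le\dmax$;
\item[(c)] at each $s\in T$ with $\Gamma(s)\le\eta$, the two largest outputs $X_a,X_b$ satisfy $|\nabla X_a(s)-\nabla X_b(s)|\ge\dmin$, with ties broken in any way.
\end{enumerate}
Then at every time $t$ with $\loss(t)\le\loss(t_0)$,
\[
\loss(t)\le C_*,\qquad\acc(t)\ge1-C_*/\log2.
\]
\end{thm}

Here
\begin{equation}\label{cstar}
C_*=(K-1)e^{-\eta}+C_0Kn\Big(\frac{\dmax}{\dmin}\Big)^2\delta_0\,\tau\Big(\frac\tau H\Big)^{\gamma}\Big(7+C_1\log^+_\kappa\frac H\tau\Big)^{2L},
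\end{equation}
where $\log^+_\kappa=\max\{0,\log_\kappa\}$ and
\begin{gather*}
H=\dmin\min\Big\{\beta,\ \frac{(\kappa-1)\eta}{4A\dmax}\Big\},\qquad C_1=8(A+2)(3A\kappa)^{\gamma/2},\\
C_0=(1+\sigma)^2\Big(1+\int_0^\infty e^{-v}(1+v)^\gamma dv\Big).
\end{gather*}
Nothing is assumed about the parameters after time $t_0$. No null set of DNNs is excluded, so training points may lie on the kinks of the activations.

\subsection{Interpretation of the constant $C_*$}

In terms of half-widths, \cite{Sh} assumes $\eta\le\dmin\beta$. Under this assumption $H$ is comparable to $\eta\dmin/\dmax$. If $\tau$, $K$, $n$, $L$ and $\dmax/\dmin$ are bounded, then as $\eta\to\infty$,
\[
C_*=O\big(e^{-\eta}+\delta_0\,\eta^{-\gamma}(\log\eta)^{2L}\big)
\]
uniformly in the widths. Once the linear regions are unrestricted, some dependence on the depth and on $\dmax/\dmin$ is unavoidable. The folding construction familiar from \cite{Te} shows this.

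\begin{ex}\label{fold}
Let $T$ consist of the midpoints of $N$ equal subintervals of $[0,1]$, with equal weights and all in class $1$. By the proof of Proposition \ref{random} below, $T$ satisfies the local doubling condition with $\ell=1/N$ and any prescribed exponent less than $1$.

Let $k$ be odd, $\eta\ge P:=k2^{L-1}$, $\delta_0\le1$, $\omega=3\eta/\delta_0$ and $a=2^{L-1}/\omega$. Put
\[
g_1(x)=\sum_{i=0}^{k-1}(-1)^i(|x-ia|-ia),\qquad g_{h+1}=|g_h-2^{-h}a|,\qquad X=(\omega g_L,0).
\]
All slopes of $g_L$ are $\pm1$, so we may take $\dmin=\omega$ and $\dmax=k\omega$. On $[0,P/\omega]$ we have $0\le\delta X\le1$, and to the right of this interval $\delta X\ge\omega x-P$. For large $N$, (a)--(c) therefore hold with $\xi=0$ and $\tau=1$, while
\[
\loss\ge\log(1+e^{-1})\,\mu([0,P/\omega])\ge\frac{\delta_0}{10\,\eta}\,2^{L-1}\frac{\dmax}{\dmin}.
\]
At $\eta=P$ the loss is at least $\delta_0/10$.
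\end{ex}

We have not optimized $C_0$ and $C_1$, and they are too large for \eqref{cstar} to be a numerical certificate at moderate $\eta$. We do not know whether the logarithm is needed.

\subsection{Verifying the condition}

The next two propositions are proved in Appendix \ref{app}. The first shows that the condition holds for typical samples, down to nearly the spacing of the points.

\begin{prop}\label{random}
Let $T$ consist of $N\ge2$ equally weighted independent samples from a density on $[0,1]^n$ with values in $[c_1,c_2]$, where $c_1>0$. Let $1/\ell$ be an integer with $c_1N\ell^n\ge16\log N$, and let $\gamma<1$. With probability at least $1-2/N$, the local doubling condition holds with this $\ell$, with $\delta=1$ and with exponent at least $\gamma$. The constants $\kappa,\sigma,A,\beta$ depend only on $n$, $\gamma$ and $c_2/c_1$.
\end{prop}

The second avoids any search over slabs, at the price of a small exponent.

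\begin{prop}\label{cov}
Suppose that at each scale $\rho=\ell\kappa^i\le\beta$ the set $T$ is partitioned into sets $Q$ of diameter at most $(\kappa-1)\rho$, and that the covariance matrix of $\mu$ conditioned on each $Q$ has all eigenvalues at least $5\rho^2$. Then the local doubling condition holds with $A=\kappa$, $\delta=1$ and $\sigma=(\kappa+1)^{-2}$.
\end{prop}

For a given partition, this test takes time polynomial in both $|T|$ and $n$.

\section{Previous results in this direction}

Berlyand, Jabin and Safsten \cite{BJS} introduced stability of accuracy, hypothesis (a), and doubling on truncated slabs. In their condition the range of scales depends on the slab, and the constants transferred to $\delta X$ deteriorate exponentially in the number of neurons; see the account in \cite[Section 4.2]{Sh}. Shmalo \cite{Sh} made the range of scales uniform and obtained the rate $\delta_0\eta^{-\gamma}$ for almost every DNN whose truncations satisfy \eqref{udc}. He also treated piecewise linear activations with finitely many critical points. These are the closest results we know. Our last step, from the distribution of confidences to the loss, follows these two papers.

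For one fixed DNN, neither \eqref{udc} nor Definition \ref{ldc} implies the other. When \eqref{udc} does hold, the bound of \cite{Sh} has smaller constants than \eqref{cstar} and no logarithm. The gain in Theorem \ref{main} is that one condition on $T$ serves all DNNs satisfying (a)--(c), including those with far more linear regions than training points. Theorem \ref{converse} shows that no essentially weaker condition can do this.

Several ideas come from other areas. Definition \ref{ldc} is a finite-scale relative of the absolutely decaying measures of Kleinbock, Lindenstrauss and Weiss \cite{KLW}. Bourdaud and Meyer \cite{BM} and Oswald \cite{Os} proved that $f\mapsto|f|$ is bounded on Besov spaces of order less than $1+1/p$. Lemmas \ref{step} and \ref{activation} are a counterpart of their theorem for $p=2$, with a discrete measure in place of Lebesgue measure. Measuring smoothness on a set by Taylor remainders goes back to Whitney; see Jonsson and Wallin \cite{JW}. Products of spectral norms appear in margin bounds for generalization \cite{BFT}. For linear classifiers, Frei, Cao and Gu \cite{FCG} relate loss and accuracy through the mass of slabs. None of these results is needed in our proofs.

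\section{More motivation for the local doubling condition}

The simplified uniform doubling condition of \cite{Sh} is \eqref{udc} with $\Pi=\R^n$. Summing \eqref{ldceq} over the patches shows that local doubling implies doubling for untruncated slabs. The next theorem shows that this weaker property does not give stability, even with one hidden layer and $\dmax=4\dmin$.

\begin{thm}\label{sudc}
Let $\kappa>7$, $1+\sigma=(\kappa-3)/4$ and $\beta=1/\kappa$. For all $\eta\ge1$ and $0<m<\delta_0\le1$ there are $\ell\in(0,\beta)$, a training set in $\R^3$ with two classes, and a continuous path of absolute value DNNs with one hidden layer, indexed by $t\in[0,1]$, such that:
\begin{enumerate}
\item $\mu(S_{\kappa r})\ge(1+\sigma)\mu(S_r)$ for all slabs with $\ell\le r\le2\beta$;
\item \textup{(a)--(c)} hold at $t_0=0$ with $\xi=0$, $\tau=1$, $\dmax=4\dmin$ and $\eta=\dmin\beta$;
\item the loss strictly decreases, $\acc(0)=1$ and $\acc(1)=1-m$.
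\end{enumerate}
\end{thm}

The exponent $\log(1+\sigma)/\log\kappa$ in this theorem tends to $1$ as $\kappa\to\infty$.

\begin{proof}
Put $\omega=2\kappa\eta$ and $\ell=1/(2\omega)$. On the spheres of radii $1,2,3$ about the origin take the finite sets given by Lemma \ref{finite}. Give them total masses $(1-m)/2$, $m$, $(1-m)/2$ and classes $2,1,1$. Adding the three doubling inequalities gives (1).

If $u$ is uniform on the unit sphere of $\R^3$, the mean of $|u\cdot x|$ is $|x|/2$. Let $0<\eps<1/4$. By the law of large numbers there are unit vectors $u_1,\dots,u_k$ such that
\begin{equation}\label{norm}
g(x)=\frac2k\sum_{i=1}^k|u_i\cdot x|
\end{equation}
satisfies $|g(s)-|s||<\eps$ on $T$. At time $t$ let
\[
X=(\omega+t)\,\big(g,\ 2+(2t-1)\eps\big).
\]
With the vectors $u_i/\sqrt k$ as the rows of $W_1$, we have $\|W_1\|\le1$ and, at $t=0$, $\|W_2\|=2\omega$.

At $t=0$ the confidence is positive on the middle sphere and exceeds $\omega/2>\eta$ on the other two. Since $\nabla g(x)\cdot x=g(x)$, we have $|\nabla g|\ge1/2$ on $T$. This gives (2) with $\dmin=\omega/2$ and $\dmax=2\omega$, and also $\acc(0)=1$. At $t=1$ the confidence is negative on the middle sphere and positive elsewhere, so $\acc(1)=1-m$.

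Finally let $\eps\to0$, with $T$ and $\omega$ fixed. As a function of $t$, the confidence of a point converges in $C^1[0,1]$ to $0$ on the middle sphere and to $\omega+t$ on the others. The loss thus converges in $C^1[0,1]$ to $m\log2+(1-m)\log(1+e^{-\omega-t})$. This function has a negative derivative on $[0,1]$, so the loss strictly decreases when $\eps$ is small.
\end{proof}

\begin{ex}
The same DNNs are stable on data that is locally spread out. Take $N$ uniform samples in $[0,1]^3$, with $\ell$ of order $(\log N/N)^{1/3}$ as in Proposition \ref{random}. Let $x_0$ be the center of the cube, and let class $2$ consist of the points within distance $1/4$ of $x_0$. Put $\omega=1/\ell$ and $X(x)=\omega(g(x-x_0),1/4)$, where $g$ has the form \eqref{norm} and $g(s-x_0)$ is within $1/\omega$ of $|s-x_0|$ on $T$. For large $N$, (a)--(c) hold with high probability for $\xi=1$, $\eta=\omega/100$, $\delta_0=1/10$ and $\dmax=4\dmin=2\omega$. For every $\gamma<1$, Theorem \ref{main} then keeps the accuracy above $1-O(\ell^\gamma)$, whatever the width $k$.
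\end{ex}

\section{Proof of main result: stability via the local doubling condition on $T$}\label{proof}

Throughout this section $X$ is the DNN at time $t_0$. If $\delta X(s)>0$ then $\delta X(s)=\Gamma(s)$, and otherwise $\Gamma(s)\le-\delta X(s)$. Hence (a) gives
\begin{equation}\label{gap}
\mu\{\Gamma\le\eta\}<\delta_0,\qquad\text{and}\qquad\delta X(s)=\Gamma(s)\ \text{ whenever }\Gamma(s)>\xi.
\end{equation}
If no point of $T$ has $\Gamma\le\eta$, the loss is at most $(K-1)e^{-\eta}$ and we are done. We assume otherwise. Then (b) and (c) show that every $W_h$ is nonzero and that
\begin{equation}\label{dd}
\dmin\le\sqrt2\,\dmax,\qquad\text{hence}\qquad H\le\eta/2.
\end{equation}

Put $q=(1+\sigma)^{-1}=\kappa^{-\gamma}$ and $R=H/\dmin$. In the four lemmas below we assume $R\ge\ell$; they are not needed otherwise. Let $J$ be the largest integer with $\ell\kappa^J\le R$. For $0\le j\le J$ define
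\[
\rho_j=\ell\kappa^{J-j},\qquad U_j=\{s\in T:\Gamma(s)\le(1+\kappa^{-j})\eta/2\}.
\]
The sets $U_j$ decrease with $j$, they all contain $\{s\in T:\Gamma(s)\le\eta/2\}$, and $\mu(U_0)<\delta_0$. For $1\le j\le J$ let $\mathcal Q_j$ be the family of patches at scale $\rho_j$ that meet $U_j$. Choose a point $z_Q$ in each of them.

\begin{lem}\label{local}
Every $Q\in\mathcal Q_j$ is contained in $U_{j-1}$, and $\nu_Q(S_r)\le q\,\nu'_Q(S_{\kappa r})$ for all slabs with $\rho_j\le r\le2\rho_j$.
\end{lem}

\begin{proof}
The function $\Gamma=\max_a\min_{b\ne a}(X_a-X_b)$ is $2\dmax$-Lipschitz. On $Q$ it varies by at most
\[
2\dmax A\rho_j\le2\dmax AR\kappa^{-j}\le(\kappa-1)\kappa^{-j}\eta/2.
\]
This is the difference of the thresholds defining $U_{j-1}$ and $U_j$, so $Q\subset U_{j-1}$. It follows that $\nu'_Q(S_{\kappa r})\le\mu(U_0)<\delta$. The minimum in \eqref{ldceq} must therefore be its second term.
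\end{proof}

We now introduce the two quantities that pass through the layers. By a \emph{neuron} we mean any function $f:T\to\R$ together with a vector $\nabla f(s)\in\R^n$ for each $s\in T$. Neurons form a vector space. Constants have gradient $0$, and $\lambda(f)$ has gradient $\lambda'(f)\nabla f$. We write $\|\cdot\|_U$ for the $L^2$ norm with respect to the restriction of $\mu$ to $U$.

The first quantity measures how far $f$ is from being affine on the patches. For $s\in Q\in\mathcal Q_j$ let $f_Q(s)=f(z_Q)+\nabla f(z_Q)\cdot(s-z_Q)$, and put
\begin{gather*}
\eps_Q(f,s)^2=|\nabla f(s)-\nabla f(z_Q)|^2+\frac{|f(s)-f_Q(s)|^2}{(A\rho_j)^2},\\
E_j(f)^2=\sum_{Q\in\mathcal Q_j}\sum_{s\in Q}(\nu_Q+\nu'_Q)(s)\,\eps_Q(f,s)^2.
\end{gather*}
Thus $E_j(f)$ is the Euclidean norm of a vector that depends linearly on $f$ and vanishes when $f$ is affine.

The second quantity measures the mass near a level set of $f$, weighted by the slope. Let
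\[
\varphi_\rho f=\min\big\{|\nabla f|,\ (2|\nabla f|-|f|/\rho)_+\big\}.
\]
Then $0\le\varphi_\rho f\le|\nabla f|$, and $\varphi_\rho f=|\nabla f|$ wherever $|f|\le\rho|\nabla f|$. Put
\[
Z_j(f)=\sup_{c\in\R}\|\varphi_{\rho_j}(f-c)\|_{U_j}\quad(1\le j\le J),\qquad Z_j(f)=\|\nabla f\|_{U_0}\quad(j\le0).
\]
Doubling makes $Z_j$ decay from one scale to the next, up to an error controlled by $E_j$.

\begin{lem}\label{step}
For every neuron $f$ and $1\le j\le J$,
\[
Z_j(f)\le\sqrt q\,Z_{j-1}(f)+2(A+2)E_j(f).
\]
\end{lem}

\begin{proof}
Let $Q\in\mathcal Q_j$. The affine function $f_Q$ has slope $p=|\nabla f(z_Q)|$, and for any $\rho>0$,
\[
(\varphi_\rho f_Q)^2=p^2\int_1^2\one\{|f_Q|\le v\rho p\}\,2(2-v)\,dv.
\]
If $p>0$, the set in the integrand is a slab of half-width $v\rho$. Since $\kappa\rho_j=\rho_{j-1}$, Lemma \ref{local} gives
\begin{equation}\label{affine}
\int(\varphi_{\rho_j}f_Q)^2d\nu_Q\le q\int(\varphi_{\rho_{j-1}}f_Q)^2d\nu'_Q.
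\end{equation}
This also holds if $p=0$. For $s\in Q$ and $\rho\ge\rho_j$, the definition of $\varphi_\rho$ gives
\begin{equation}\label{lip}
\begin{split}
|\varphi_\rho f(s)-\varphi_\rho f_Q(s)|&\le2|\nabla f(s)-\nabla f(z_Q)|+|f(s)-f_Q(s)|/\rho\\
&\le(A+2)\,\eps_Q(f,s).
\end{split}
\end{equation}
With sums taken over $\mathcal Q_j$, the measure $\sum\nu_Q$ equals $\mu$ on $U_j$, while $\sum\nu'_Q$ is at most $\mu$ and is supported in $U_{j-1}$. By \eqref{affine}, \eqref{lip} and the triangle inequality,
\begin{align*}
\|\varphi_{\rho_j}f\|_{U_j}
&\le\Big(\sum_Q\int(\varphi_{\rho_j}f_Q)^2d\nu_Q\Big)^{1/2}+(A+2)E_j(f)\\
&\le\sqrt q\,\Big(\sum_Q\int(\varphi_{\rho_{j-1}}f_Q)^2d\nu'_Q\Big)^{1/2}+(A+2)E_j(f)\\
&\le\sqrt q\,\|\varphi_{\rho_{j-1}}f\|_{U_{j-1}}+2(A+2)E_j(f).
\end{align*}
Apply this to $f-c$, use $E_j(f-c)=E_j(f)$, and take the supremum over $c$.
\end{proof}

In the other direction, $Z$ controls the growth of $E$ under an activation. Let $k=\lceil\log_\kappa(3A)\rceil\ge1$.

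\begin{lem}\label{activation}
For every neuron $f$, every $\lambda$ satisfying \eqref{act} and $1\le j\le J$,
\[
E_j(\lambda(f))\le7E_j(f)+4Z_{j-k}(f).
\]
\end{lem}

\begin{proof}
Fix $s\in Q\in\mathcal Q_j$, and write $z=z_Q$, $\eps=\eps_Q(f,s)$ and $p=|\nabla f(s)|$. Let $I$ be the closed interval with endpoints $f(s)$ and $f(z)$. On $I$ the function $\lambda'$ varies by at most $|\mathfrak m|(I)\le2$. Let $\bar\lambda$ be its mean over $I$, or its value if $I$ is a point. The two differences that enter $\eps_Q(\lambda(f),s)$ are
\begin{gather*}
\lambda'(f(s))\big(\nabla f(s)-\nabla f(z)\big)+\big(\lambda'(f(s))-\lambda'(f(z))\big)\nabla f(z),\\
\bar\lambda\,\big(f(s)-f_Q(s)\big)+\big(\bar\lambda-\lambda'(f(z))\big)\nabla f(z)\cdot(s-z).
\end{gather*}
Since $|s-z|\le A\rho_j$ and $|\nabla f(z)|\le p+\eps$, we get
\[
\eps_Q(\lambda(f),s)\le\eps+\sqrt2\,|\mathfrak m|(I)\,(p+\eps).
\]
If $p\le\eps$, the right side is at most $(1+4\sqrt2)\eps\le7\eps$. If $p>\eps$, then $I$ has length at most $A\rho_j(p+2\eps)\le3A\rho_jp$. In both cases
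\begin{equation}\label{pointact}
\eps_Q(\lambda(f),s)\le7\eps_Q(f,s)+\sqrt2\int\psi_c(s)\,d|\mathfrak m|(c),
\end{equation}
where $\psi_c=|\nabla f|\,\one\{|f-c|\le3A\rho_j|\nabla f|\}$.

We claim that $\|\psi_c\|_{U_{j-1}}\le Z_{j-k}(f)$. If $j-k\ge1$, then $\rho_{j-k}\ge3A\rho_j$, so $\psi_c\le\varphi_{\rho_{j-k}}(f-c)$; also $U_{j-1}\subset U_{j-k}$. If $j-k\le0$, use $\psi_c\le|\nabla f|$ and $U_{j-1}\subset U_0$. This proves the claim.

The measure $\sum_{Q\in\mathcal Q_j}(\nu_Q+\nu'_Q)$ is at most $2\mu$ and is supported in $U_{j-1}$. Applying Minkowski's inequality to \eqref{pointact} therefore gives
\[
E_j(\lambda(f))\le7E_j(f)+\sqrt2\cdot|\mathfrak m|(\R)\cdot\sqrt2\,Z_{j-k}(f).\qedhere
\]
\end{proof}

For a vector of neurons $F=(f_a)$ put $E_j(F)^2=\sum_aE_j(f_a)^2$ and $Z_j(F)^2=\sum_aZ_j(f_a)^2$. By the triangle inequality in the index $a$, Lemmas \ref{step} and \ref{activation} hold for vectors with the same constants. Moreover, $E_j(F)$ is the Frobenius norm of the matrix whose rows are the images of the $f_a$ under one linear map, and this map annihilates constants. Hence
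\begin{equation}\label{linear}
E_j(WF+b)\le\|W\|\,E_j(F)
\end{equation}
for every matrix $W$ and vector $b$. This is why the widths do not appear.

\begin{lem}\label{layers}
For $0\le j\le J$,
\[
\sum_{a<b}Z_j(X_a-X_b)^2\le Kn\,\dmax^2\,\delta_0\,q^j\,(7+C_1j)^{2L}.
\]
\end{lem}

\begin{proof}
The map $x\mapsto(x_a-x_b)_{a<b}$ on $\R^K$ has norm $\sqrt K$. Compose $M_{L+1}$ with this map. The outputs become the differences $X_a-X_b$, and the product of the norms is at most $\sqrt K\dmax$. For this DNN let $F_1=M_1$, $F_{h+1}=M_{h+1}(\lambda(F_h))$ and
\[
D_h=\sqrt{n\delta_0}\,\|W_1\|\cdots\|W_h\|.
\]
The Jacobian of $F_h$ has $n$ columns and operator norm at most $\|W_1\|\cdots\|W_h\|$. Since $\mu(U_0)<\delta_0$, it follows that $Z_i(F_h)\le D_h$ for $i\le0$.

Let $e_h\ge0$ be the least number such that $E_i(F_h)\le e_hD_hq^{i/2}$ for $1\le i\le j$, and let $w_h=1+2(A+2)je_h$. Iterating Lemma \ref{step} gives, for $1\le i\le j$,
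\[
Z_i(F_h)\le q^{i/2}D_h+2(A+2)\sum_{l=1}^iq^{(i-l)/2}E_l(F_h)\le w_hD_hq^{i/2}.
\]
The bound $Z_i(F_h)\le w_hD_hq^{i/2}$ also holds for $i\le0$, because $q<1$. Lemma \ref{activation} and \eqref{linear} now give $e_{h+1}\le7e_h+4q^{-k/2}w_h$. Since $q^{-k}=\kappa^{k\gamma}\le(3A\kappa)^\gamma$, we obtain
\[
w_{h+1}\le1+7(w_h-1)+C_1jw_h\le(7+C_1j)w_h.
\]
The map $F_1$ is affine, so $e_1=0$ and $w_1=1$. Thus $Z_j(F_{L+1})\le(7+C_1j)^LD_{L+1}q^{j/2}$, as required.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Let $\Phi(y)=\mu\{\Gamma\le y\}$ and
\[
V=(1+\sigma)^2Kn\Big(\frac{\dmax}{\dmin}\Big)^2\delta_0\Big(7+C_1\log^+_\kappa\frac H\tau\Big)^{2L}.
\]
We first show that
\begin{equation}\label{tail}
\Phi(y)\le V(y/H)^\gamma\qquad(\tau\le y\le\eta).
\end{equation}
If $y\ge H/\kappa$, the right side is at least $\delta_0$ by \eqref{dd}, and \eqref{tail} follows from \eqref{gap}.

Suppose $y<H/\kappa$. Then $R>\ell$, because $y\ge\dmin\ell$, and $\dmin\rho_0>H/\kappa>y$. Let $j\le J$ be the largest index with $\dmin\rho_j\ge y$. We have $\dmin\rho_j\le\kappa y$: this follows from maximality if $j<J$, and from $\rho_J=\ell$ if $j=J$. Therefore
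\[
q^j=(\rho_j/\rho_0)^\gamma\le(1+\sigma)^2(y/H)^\gamma,\qquad j=\log_\kappa(\rho_0/\rho_j)\le\log_\kappa(H/\tau).
\]
Let $s\in T$ have $\Gamma(s)\le y$. Then $s\in U_j$, since $y<\eta/2$. By (c), the difference $f$ of the two outputs that are largest at $s$ satisfies $|f(s)|\le y\le\rho_j|\nabla f(s)|$. Thus $\varphi_{\rho_j}f(s)=|\nabla f(s)|\ge\dmin$. Summing over such $s$ gives
\[
\dmin^2\,\Phi(y)\le\sum_{a<b}Z_j(X_a-X_b)^2,
\]
and Lemma \ref{layers} proves \eqref{tail}.

We now bound the loss. By \eqref{pointloss} and (a), the loss of any point is at most $\xi+\log K\le\tau$. By \eqref{gap}, the loss of a point with $\Gamma>\tau$ is at most $(K-1)e^{-\Gamma}=(K-1)\int_\Gamma^\infty e^{-y}dy$. Using $K-1\le e^\tau$ and $\tau\ge1$, we get
\begin{align*}
\loss(t_0)&\le\tau\Phi(\tau)+\int_\tau^\eta e^{\tau-y}\Phi(y)\,dy+(K-1)e^{-\eta}\\
&\le V\tau\Big(\frac\tau H\Big)^\gamma\Big(1+\int_0^\infty e^{-v}(1+v)^\gamma dv\Big)+(K-1)e^{-\eta}=C_*.
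\end{align*}
The theorem follows from $\loss(t)\le\loss(t_0)$ and \eqref{accloss}.\qed

\section{Main result 2: necessity of the local doubling condition}

Fix $\delta,\ell,\beta>0$. We isolate a small part of the conclusion of Theorem \ref{main}.

\begin{defn}\label{rate}
The set $T$ is \emph{stable with rate $\theta>0$ and constant $M$} if
\begin{equation}\label{rateeq}
\loss(t_0)\le e^{-\eta}+M\delta_0\,\tau(\tau/\eta)^\theta
\end{equation}
for every assignment of classes with $K=2$ and every absolute value DNN with one hidden layer, whenever \textup{(a)--(c)} hold with $\delta_0\le\delta$, $\dmax=\sqrt n\,\dmin$ and $\tau\le\eta\le\dmin\beta$.
\end{defn}

Let $\Ball(z,R)$ denote the closed ball, and put $N_n=(8\sqrt n+1)^n$.

\begin{thm}\label{converse}
Let $T\subset\R^n$ be any training set.
\begin{enumerate}
\item If $T$ satisfies the local doubling condition with exponent $\gamma$, then it is stable with every rate $\theta<\gamma$. The constant $M$ depends only on $n,\theta,\kappa,\sigma,A$.
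\item If $T$ is stable with rate $\theta$ and constant $M$, then for every $\gamma<\theta$ it satisfies the local doubling condition with exponent at least $\gamma$. The constants $\kappa,\sigma,A$ depend only on $n,\theta,\gamma,M$, and the remaining constants are $\delta/N_n$, $\ell$ and $\beta/\kappa$.
\item Suppose \eqref{rateeq} is assumed only for the accuracy, that is, with $(1-\acc(t_0))\log2$ on its left side. Then the conclusion of \textup{(2)} holds with $\kappa=A\le C(1+\log(1/\min_s\mu(s)))$, where $C$ depends only on $n,\theta,\gamma,M$.
\end{enumerate}
\end{thm}

The exponent in Theorem \ref{main} is thus optimal, in the sense that a better rate forces a better doubling exponent. The two theorems together also show that stability for one hidden layer implies stability, at nearly the same rate, for every fixed depth and every activation \eqref{act}. The proof uses a criterion in terms of balls.

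\begin{lem}\label{balls}
Let $a\ge8$ and $\Lambda>N_n$. Suppose that for all $\rho\in[\ell,\beta']$, all $z\in T$ and all slabs with $\rho\le r\le2\rho$,
\begin{equation}\label{balleq}
\mu(\Ball(z,4\sqrt nR))\ge\min\{\delta,\ \Lambda\,\mu(S_r\cap\Ball(z,R))\},\qquad R=a\rho.
\end{equation}
Then the local doubling condition holds with $\kappa=A=8\sqrt n\,a$, $1+\sigma=\Lambda/N_n$, and the constants $\delta/N_n$, $\ell$, $\beta'$. If $\Lambda=ca^\theta$ with $c$ fixed, the exponent tends to $\theta$ as $a\to\infty$.
\end{lem}

\begin{proof}
Take a maximal set of points $z_i\in T$ at mutual distances greater than $R$. Partition $T$ into sets $P_i\subset\Ball(z_i,R)$. The patches are $Q_i=T\cap\Ball(z_i,4\sqrt nR)$, which have diameter at most $A\rho$. The balls $\Ball(z_i,R/2)$ are disjoint, so comparing volumes shows that no point lies in more than $N_n$ patches. We may therefore take $\nu_{Q_i}=\mu|_{P_i}$ and $\nu'_{Q_i}=\mu|_{Q_i}/N_n$.

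If $S_r$ misses $P_i$, then \eqref{ldceq} is trivial. Otherwise $Q_i\subset S_{r+5\sqrt nR}\subset S_{\kappa r}$, and \eqref{ldceq} follows on dividing \eqref{balleq} by $N_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{converse}]
(1) In the setting of Definition \ref{rate} we have $H=(\kappa-1)\eta/(4A\sqrt n)$. In \eqref{cstar}, the logarithmic factor is absorbed by $(\tau/\eta)^{\gamma-\theta}$.

(2) We verify \eqref{balleq} for $\rho\le\beta/a$. Note that $\ell\le r\le R/4$ and $R\le\beta$. Let $m=\mu(\Ball(z,4\sqrt nR))$. We may assume that $m<\delta$ and that $S_r=\{|u\cdot x-b|\le r\}$ meets $\Ball(z,R)$. Complete $u$ to an orthonormal basis $u,u_2,\dots,u_n$, and put
\[
g(x)=|u\cdot x-b|+\sum_{i=2}^n\big(|u_i\cdot(x-z)|-R\big)_+,\qquad X=(\omega g,\ 2\omega r),
\]
with $\omega>0$. Assign class $1$ to every point, so that $\delta X=\omega(g-2r)$.

Since $(|y|-R)_+=\frac12|y-R|+\frac12|y+R|-R$, this is an absolute value DNN with one hidden layer. Take $u$ and two copies of each $u_i/\sqrt2$ as the rows of $W_1$. Then $\|W_1\|=1$ and $\|W_2\|=\omega\sqrt n$. Also $u\cdot\nabla g=\pm1$ everywhere. So (b) and (c) hold with $\dmin=\omega$ and $\dmax=\omega\sqrt n$.

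Put $\xi=2\omega r$ and $\eta=\omega R\le\dmin\beta$. Then $B_{-\xi}=\emptyset$. If $\delta X(s)\le\eta$, then $g(s)\le2R$. As $|u\cdot z-b|\le2R$, every coordinate of $s-z$ in our basis is then at most $4R$ in absolute value, so $s\in\Ball(z,4\sqrt nR)$. Hence (a) holds for every $\delta_0\in(m,\delta]$. For large $\omega$ we have $\tau=2\omega r+\log2\le\eta$.

On $S_r\cap\Ball(z,R)$ we have $g\le r$, so $\delta X\le-\omega r$. By \eqref{pointloss} and \eqref{rateeq},
\[
\omega r\,\mu(S_r\cap\Ball(z,R))\le e^{-\omega R}+M\delta_0\,\tau(\tau/\eta)^\theta.
\]
Divide by $\omega r$, let $\omega\to\infty$, and let $\delta_0$ decrease to $m$. This gives
\[
\mu(S_r\cap\Ball(z,R))\le2Mm(2r/R)^\theta\le2Mm(4/a)^\theta.
\]
So \eqref{balleq} holds with $\Lambda=(a/4)^\theta/(2M)$. Take $a$ large and apply Lemma \ref{balls}.

(3) Use the same DNN with $\omega=1/(2r)$. Now $\tau=1+\log2\le2\le a/4\le\eta$. The points of $S_r\cap\Ball(z,R)$ are misclassified, so
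\[
\mu(S_r\cap\Ball(z,R))\log2\le e^{-a/4}+2Mm(8/a)^\theta.
\]
If $a$ is a large multiple of $1+\log(1/\min_s\mu(s))$, then $e^{-a/4}\le a^{-\theta}\mu(z)\le a^{-\theta}m$. Hence \eqref{balleq} holds with $\Lambda=a^\theta\log2/(1+2\cdot8^\theta M)$, and Lemma \ref{balls} applies again.
\end{proof}

\section{Other activation functions and data on submanifolds}

Any Lipschitz function whose derivative has bounded variation is $c$ times a function satisfying \eqref{act}, for some $c>0$. The factor $c$ can be moved into the next weight matrix. Theorem \ref{main} therefore holds for such an activation, with $c^L\prod_h\|W_h\|\le\dmax$ in (b). This covers GELU, SiLU and all continuous piecewise linear functions with finitely many pieces. Flat pieces are allowed, and no separation of the kinks is required.

For data of low intrinsic dimension, the condition can be checked in coordinates, and the ambient dimension then drops out of the bound.

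\begin{prop}
Let $T'\subset\R^{n'}$ satisfy the local doubling condition with $\gamma\le2$. Let $\Psi:\R^{n'}\to\R^n$ be a $C^1$ map, injective on $T'$, with $\|D\Psi\|\le1$ and $\|D\Psi(y)-D\Psi(z)\|\le|y-z|/(A\beta)$. Then the conclusion of Theorem \ref{main} holds for $T=\Psi(T')$, with $n'$ and $L+1$ in place of $n$ and $L$ in \eqref{cstar}, provided \textup{(c)} is imposed on the gradients of $X\circ\Psi$.
\end{prop}

\begin{proof}
Apply Section \ref{proof} to $X\circ\Psi$ on $T'$. The only change is that $F_1=M_1\circ\Psi$ in Lemma \ref{layers} is no longer affine. By Taylor's formula, for $s\in Q\in\mathcal Q_i$ the sum of $\eps_Q(f,s)^2$ over the coordinates $f$ of $F_1$ is at most $\|W_1\|^2(n'+\frac14)(\rho_i/\beta)^2$. The weights in $E_i$ sum to at most $2\delta_0$, and $\rho_i/\beta\le\kappa^{-i}\le q^{i/2}$. Hence $e_1\le2$ and $w_1\le7+C_1j$, which has the effect of one more layer.
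\end{proof}

\appendix
\section{Training sets that satisfy the doubling conditions}\label{app}

\subsection{Proof of Proposition \ref{random}}

Divide $[0,1]^n$ into $\ell^{-n}\le N$ cubes of side $\ell$. The expected number $E$ of samples in a cube is at least $16\log N$. By Chernoff's bounds, the number of samples in the cube lies outside $[E/2,2E]$ with probability at most $2e^{-E/8}\le2N^{-2}$. So with probability at least $1-2/N$, every cube has mass between $c_1\ell^n/2$ and $2c_2\ell^n$. The rest of the proof uses only this property.

Let $a\ge8$, $\ell\le\rho\le1/a$, $R=a\rho$, $\rho\le r\le2\rho$ and $z\in T$. The cubes that meet $S_r\cap\Ball(z,R)$ lie in $S_{(1+\sqrt n)r}\cap\Ball(z,(1+\sqrt n)R)$. Hence
\[
\mu(S_r\cap\Ball(z,R))\le C(n)\,c_2\,rR^{n-1}\le2C(n)\,c_2R^n/a.
\]
The point $z$ lies in a cubical block of $\lceil R/\ell\rceil^n$ cubes, whose diameter is at most $2\sqrt nR$. Hence $\mu(\Ball(z,4\sqrt nR))\ge c_1R^n/2$. Thus \eqref{balleq} holds for every $\delta$, with $\Lambda=c_1a/(4C(n)c_2)$. Take $a$ large and apply Lemma \ref{balls} with $\delta=N_n$ and $\beta'=1/a$.\qed

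\subsection{Proof of Proposition \ref{cov}}

Take $\nu_Q=\nu'_Q=\mu|_Q$. Let $S_r=\{|u\cdot x-b|\le r\}$ meet $Q$, with $\rho\le r\le2\rho$. On $Q$ we have $|u\cdot x-b|\le r+(\kappa-1)\rho$, which is at most both $\kappa r$ and $(\kappa+1)\rho$. In particular $Q\subset S_{\kappa r}$. Let $v$ be the fraction of the mass of $Q$ lying outside $S_r$. The mean of $(u\cdot x-b)^2$ over $Q$ is at least the variance of $u\cdot x$, so
\[
5\rho^2\le4\rho^2+v(\kappa+1)^2\rho^2.
\]
Thus $v\ge\sigma$, and $(1+\sigma)\mu(Q\cap S_r)\le(1-\sigma^2)\mu(Q)\le\mu(Q\cap S_{\kappa r})$.\qed

\subsection{Doubling for untruncated slabs}

\begin{lem}\label{finite}
Let $1\le\varrho\le3$, $\kappa>7$ and $\ell>0$. An interval of length $2\varrho$ in $\R$, or a sphere of radius $\varrho$ in $\R^3$, contains a finite set whose uniform probability measure $\hat\pi$ satisfies $\hat\pi(S_{\kappa r})\ge\frac{\kappa-3}4\hat\pi(S_r)$ for all slabs with $\ell\le r\le2/\kappa$.
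\end{lem}

\begin{proof}
Let $\pi$ be the uniform probability measure on the interval or the sphere. Its projection in any direction is uniform on an interval of length $2\varrho$; for the sphere this is Archimedes' theorem. So $\pi(S_r)\le r/\varrho$. If $S_r$ meets the support of $\pi$, then also $\pi(S_{\kappa r})\ge(\kappa-1)r/(2\varrho)$, because $(\kappa-1)r\le2\varrho$.

Empirical measures of independent samples converge uniformly over half-spaces \cite{VC}, and hence over slabs. We can therefore choose the finite set so that $|\hat\pi(S)-\pi(S)|\le\ell/3\le r/\varrho$ for every slab $S$. If $\hat\pi(S_r)>0$, it follows that $\hat\pi(S_r)\le2r/\varrho$ and $\hat\pi(S_{\kappa r})\ge(\kappa-3)r/(2\varrho)$.
\end{proof}

\end{document}
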